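\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\star}}
\newcommand{\xK}{x^{\star}_K}
\newcommand{\xb}{\overline{x}}
\newcommand{\ab}{\overline{a}}
\newcommand{\tp}{\overline{\tau}^{\mathrm{proc}}}
\newcommand{\tm}{\overline{\tau}^{\mathrm{msg}}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\RK}{\mathcal{R}_K}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Asynchronous Gradient-Push: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit asynchronous gradient-push, a method by which agents on a directed network, each working at its own pace, minimize a sum of smooth strongly convex functions. The main theorem of Assran and Rabbat bounds the mean squared distance from the network average to the minimizer of a re-weighted objective. We show that this theorem is false as stated: two agents that take turns being the faster one do not settle near any single point. We then give a short, self-contained proof of a corrected theorem. For every schedule with bounded delays, the claimed bound holds once the minimizer is replaced by a centralized gradient sequence started from it. This yields a necessary and sufficient condition for the original rates. When the agents' update rates are steady, whether equal or not, we recover the original bound unchanged. The proof consists of an invariant cone, one positive row of a matrix product, and two telescoping sums.
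\end{abstract}

\section{Introduction}

We study an asynchronous method for the problem
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\R^d}\quad F(x):=\sum_{i=1}^n f_i(x),
\end{equation}
in which $n$ agents communicate over a directed network and only agent $i$ knows the smooth, strongly convex function $f_i$. If the agents never wait for one another, the fast ones apply more gradients than the slow ones, and the computation is biased toward their objectives. A convergence theorem must therefore say what the network computes in place of the solution $\xs$ of~\eqref{eq:problem}.

Assran and Rabbat~\cite{AR} propose the minimizer $\xK$ of the objective in which each $f_i$ is weighted by the total step-size that agent $i$ uses during the first $K$ time-indices. Their main theorem is stated once for constant and once for diminishing step-sizes~\cite[Theorems 4 and 5]{AR}.\footnote{Statement numbers from~\cite{AR} refer to the arXiv version dated March 2020.} It asserts that the network average $\xb[k]$ satisfies
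\begin{equation}\label{eq:claim}
  \frac1K\sum_{k=0}^{K-1}\norm{\xb[k]-\xK}^2\le \RK
\end{equation}
for every schedule with bounded delays. Here $\RK=O(K^{-\theta}+K^{\theta-1})$ is given in~\eqref{eq:RK} below, and $\theta$ is the step-size exponent.

No proof of~\eqref{eq:claim} in that generality is possible. The iterates respond to the agents' recent update rates, whereas $\xK$ depends only on the totals, and the two disagree when the rates drift. This paper gives a counterexample, a corrected statement for all schedules, and a short proof.

\subsection{Asynchronous Gradient-Push}

In asynchronous gradient-push (AGP), agent $i$ holds a vector $x_i\in\R^d$ and a weight $y_i>0$, and its estimate of the solution is $z_i=x_i/y_i$. On each activation it subtracts $\alpha_i\nabla f_i(z_i)$ from $x_i$ and divides the pair $(x_i,y_i)$ equally among its out-neighbors, itself included. It then adds in whatever shares have reached it.

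\subsection{Related Work}

\subsubsection*{Optimization with Column Stochastic Matrices}
Push-sum averaging is due to Kempe, Dobra, and Gehrke~\cite{KDG}. Nedi\'c and Olshevsky~\cite{NO15,NO16} analyze synchronous gradient-push in three stages: bound the iterates, bound their disagreement, and follow their average. We keep this plan. We also use their observation that gossip forms convex combinations of the ratios $z_i$. Lin and Liu~\cite{LL} give an analysis based on absolute probability sequences. For a fixed mixing matrix and a constant step-size, linear convergence to a neighborhood of $\xs$ is proved in~\cite{CKY,CCK}. The contraction argument of~\cite{CCK} uses the Perron vector of that matrix, which has no fixed counterpart under asynchrony.

\subsubsection*{Asynchronous Optimization}
The closest analyses are those of Zhang and You~\cite{ZY} and of Spiridonoff, Olshevsky, and Paschalidis~\cite{SOP}. Both modify the step-sizes so that all agents accumulate nearly the same total, which removes the bias. The first assumes bounded subgradients, and the second bounds the iterates by the compact-set argument of~\cite{NO16}. For a server-based method with a cyclic schedule, Mahran, Maranjyan, and Richt\'arik~\cite{MMR} identify the frequency-weighted objective as the target. The principle that an asynchronous scheme follows a non-autonomous centralized system, governed by the relative update frequencies, goes back to Borkar~\cite{Borkar}. Our corrected theorem is a finite-time instance of it. We are not aware of an earlier counterexample to~\eqref{eq:claim}.

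\subsection{Contributions and Paper Organization}

Theorem~\ref{th:main} proves the bound $\RK$ for every schedule, with $\xK$ replaced by a centralized sequence started at $\xK$. It keeps the rates and the explicit coefficient of the initial error in~\cite{AR}, and it allows larger step-sizes. The equal-rate results of~\cite{AR} follow at once, as does an exact criterion for the rates in~\eqref{eq:claim}. Theorem~\ref{th:steady} proves~\eqref{eq:claim} itself for steady update rates, and Theorem~\ref{th:nbhd} shows that under any schedule each agent approaches a neighborhood of $\xs$. Theorem~\ref{th:false} is the counterexample.

The argument in~\cite{AR} uses five lemmas and two theorems whose proofs are deferred to~\cite{Thesis}, one of which rests on the theory of products of indecomposable aperiodic matrices. Our proof of Theorem~\ref{th:main} is complete in Secs.~\ref{sec:pushsum-results}, \ref{sec:prelim}, and~\ref{sec:proof-main}. Three choices make it shorter than the analyses above.
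\begin{enumerate}
\item We estimate the array $\bm x-y\xb$, whose rows sum to zero. One positive row of a matrix product then gives a contraction, and no limit of matrix products is needed.
\item We bound the iterates by keeping each pair $(x,y)$ in a convex cone. This needs no level sets, no row stochastic reformulation, and no special treatment of nodes with zero weight.
\item We sum the two resulting recursions directly. No convolution estimates arise, and both step-size rules are handled together.
\end{enumerate}
The tools themselves are classical: the path bound for delayed consensus~\cite{NOz}, Doeblin's argument~\cite{Seneta}, and the contractivity of a gradient step~\cite{Polyak}. Deviations similar to $\bm x-y\xb$ appear in the analysis of push-pull methods~\cite{NNN}.

Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:pushsum} treats perturbed averaging. The main results are stated in Sec.~\ref{sec:agp} and proved in Sec.~\ref{sec:analysis}, except for the counterexample, which occupies Sec.~\ref{sec:counter}. Sec.~\ref{sec:conclusion} concludes.

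\section{System Model}\label{sec:model}

The model is that of~\cite{AR}.

\subsection{Communication and Delays}
The agents are the vertices of a fixed directed graph with a self-loop at each vertex. Agent $i$ has $N_i$ out-neighbors, itself included, and $N:=\max_iN_i$. The time-indices $k=0,1,\dots$ enumerate the instants at which at least one agent is active. We put $\delta_i[k]=1$ if agent $i$ is active at index $k$ and $\delta_i[k]=0$ otherwise, with $\delta_i[0]=1$. Each message has an integer delay, which is zero on self-loops. A \emph{schedule} is a choice of all activations and delays.

\begin{assumption}[Communicability]\label{as:comm}
The graph is strongly connected. Each agent is active at least once in any $\tp$ consecutive indices, and each message delay is at most $\tm$.
\end{assumption}

The local counter $c_i[k]:=\sum_{s=0}^k\delta_i[s]$ thus satisfies $(k+1)/\tp\le c_i[k]\le k+1$. We set
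\[
  T:=n(\tp+\tm),\qquad \nu:=N^{-T}.
\]

\subsection{Augmented Graph}
Messages in transit to agent $j$ are stored at virtual nodes $j^{(1)},\dots,j^{(\tm)}$, and $j^{(0)}$ is the agent itself. Gossip at index $k$ is multiplication by a column stochastic matrix $\bm P[k]$ that acts as follows.
\begin{itemize}
\item An active agent $i$ sends the fraction $1/N_i$ of its contents to $j^{(r)}$ for each out-neighbor $j$, where $r$ is the delay of that message.
\item An inactive agent keeps its contents.
\item A virtual node $j^{(r)}$ passes its contents to $j^{(r-1)}$.
\end{itemize}
The letter $i$ will range over agents and $v$ over all nodes. For an array $\bm x$ with one row $x_v\in\R^d$ per node, put $\norm{\bm x}_1:=\sum_v\norm{x_v}$, where $\norm{\cdot}$ is Euclidean. A nonnegative matrix with column sums $c$ multiplies this norm by at most $c$.

\section{Asynchronous Perturbed Push-Sum}\label{sec:pushsum}

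\subsection{Formulation}
Initially $y_i[0]=1$ and $x_i[0]$ is arbitrary at each agent, while both variables vanish at virtual nodes. Given perturbations $\bm\eta[k]$, the updates are
\begin{equation}\label{eq:pushsum}
  \bm x[k+1]=\bm P[k]\bigl(\bm x[k]+\bm\eta[k]\bigr),\qquad
  y[k+1]=\bm P[k]\,y[k],\qquad z_i[k]=x_i[k]/y_i[k].
\end{equation}
The weights are nonnegative and always sum to $n$. Define the average and the disagreement by
\[
  \xb[k]:=\frac1n\sum_vx_v[k],\qquad h_v[k]:=x_v[k]-y_v[k]\,\xb[k],\qquad E[k]:=\norm{\bm h[k]}_1 .
\]

\subsection{Main Result for Perturbed Push-Sum}\label{sec:pushsum-results}

\begin{theorem}[Contraction of the Disagreement]\label{th:pushsum}
Under Assumption~\ref{as:comm}, for all $i$ and $k$ we have $y_i[k]\ge\nu$, hence $\norm{z_i[k]-\xb[k]}\le E[k]/\nu$, and
\[
  E[k+T]\le(1-\nu)E[k]+2\sum_{s=k}^{k+T-1}\norm{\bm\eta[s]}_1 .
\]
\end{theorem}

\begin{proof}
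Consider walks along positive entries of $\bm P[k],\bm P[k+1],\dots$. Each such entry is at least $1/N$. A walk can go from a virtual node to an agent within $\tm$ steps, can go from an agent to any out-neighbor within $\tp+\tm$ steps, and can wait at an agent indefinitely. So every node is joined to every agent by a walk of exactly $T$ steps. In the product $\bm Q:=\bm P[k+T-1]\cdots\bm P[k]$, all entries in the agents' rows are therefore at least $\nu$. This gives $y_i[k]\ge n\nu$ for $k\ge T$, and the self-loops give $y_i[k]\ge N^{-k}\ge\nu$ for $k<T$.

Subtract $\nu$ from each entry of one agent's row of $\bm Q$. The new matrix is nonnegative, with column sums $1-\nu$. It agrees with $\bm Q$ on $\bm h[k]$, because $\sum_vh_v[k]=0$. Thus $\norm{\bm Q\bm h[k]}_1\le(1-\nu)E[k]$. Finally, with $\overline\eta[s]:=\frac1n\sum_v\eta_v[s]$,
\[
  \bm h[s+1]=\bm P[s]\bigl(\bm h[s]+\bm\eta[s]-y[s]\overline\eta[s]\bigr),\qquad
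  \norm{\bm\eta[s]-y[s]\overline\eta[s]}_1\le2\norm{\bm\eta[s]}_1 .
\]
Applying this for $s=k,\dots,k+T-1$ finishes the proof.
\end{proof}

\section{Asynchronous Gradient-Push}\label{sec:agp}

\subsection{Formulation}
Let $\alpha_i[k]$ be the step-size of agent $i$, and put $a_i[k]:=\alpha_i[k]\delta_i[k]$ and $\ab[k]:=\frac1n\sum_ia_i[k]$. AGP is the iteration~\eqref{eq:pushsum} with
\[
  \eta_i[k]=-a_i[k]\nabla f_i(z_i[k])
\]
at the agents and no perturbation at the virtual nodes.

\subsection{Main Results for Asynchronous Gradient-Push}

\begin{assumption}[Convexity and Smoothness]\label{as:obj}
Each $f_i$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient. We write $\kappa:=M/\mu$ and $G:=\max_i\norm{\nabla f_i(\xs)}$.
\end{assumption}

\begin{assumption}[Step-Sizes]\label{as:step}
All step-sizes satisfy $\alpha_i[k]\le\nu/M$. For some $B>0$ and $1\le w_i\le\overline w$, they follow one of the rules
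\[
  \textup{(C)}\quad \alpha_i[k]=\frac{w_iB}{K^\theta},\ \ \theta\in(0,1);\qquad\qquad
  \textup{(D)}\quad \alpha_i[k]=\frac{w_iB}{c_i[k]^\theta},\ \ \theta\in(\tfrac12,1).
\]
\end{assumption}

These are the two rules of~\cite{AR}, where the stronger restriction $\alpha_i[k]\le\mu\nu/(2M^2)$ is imposed. Constants below, including those in $O(\cdot)$, may depend on the functions, the initial values, $n$, $N$, the delay bounds, $B$, $\theta$, and $\overline w$. They do not depend on $K$ or on the schedule.

\begin{definition}[Re-weighted objective and centralized sequence]
Let $F_K:=\sum_i\overline p_if_i$, where the weights $\overline p_i$ sum to one and are proportional to $\sum_{k<K}a_i[k]$. Let $\xK$ be its minimizer. Define
\begin{equation}\label{eq:u}
  \Psi_k(x):=x-\frac1n\sum_{i=1}^na_i[k]\nabla f_i(x),\qquad u[0]:=\xK,\qquad u[k+1]:=\Psi_k(u[k]).
\end{equation}
\end{definition}

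The sequence $u$ involves neither the graph nor the message delays. The bound claimed in~\cite{AR} is~\eqref{eq:claim} with
\begin{equation}\label{eq:RK}
  \RK:=\frac{n}{2\mu B}\times
  \begin{cases}
    \norm{\xb[0]-\xK}^2K^{\theta-1}+AK^{-\theta}&\text{under (C)},\\[3pt]
    \bigl(\norm{\xb[0]-\xK}^2+A\bigr)K^{\theta-1}&\text{under (D)},
  \end{cases}
\end{equation}
for some constant $A$.\footnote{Under (C), the bound in~\cite{AR} has a further term of order $1/K$, which we absorb into $AK^{-\theta}$. The constants in~\cite[Lemmas 4 and 5]{AR} do not grow with $K$; if they could, the claim would be empty. Our value of $A$ differs from theirs.}

\begin{theorem}[Convergence for Every Schedule]\label{th:main}
Under Assumptions~\ref{as:comm}--\ref{as:step}, there is a constant $A$ such that, for all $K\ge1$,
\[
  \frac1K\sum_{k=0}^{K-1}\norm{\xb[k]-u[k]}^2\le\RK .
\]
\end{theorem}

If $\tp=1$ and all $w_i=1$, then each $\Psi_k$ is a gradient step on $F$, so $u[k]=\xK=\xs$ for all $k$. This proves the next statement, which is~\cite[Corollaries 4.1 and 5.2]{AR}.

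\begin{corollary}[Semi-Synchronous Gradient-Push]
If in addition $\tp=1$ and all $w_i=1$, then~\eqref{eq:claim} holds with $\xK=\xs$, for any bounded message delays.
\end{corollary}

For general schedules, Minkowski's inequality gives the following.

\begin{corollary}[Exact Criterion]\label{cor:iff}
Under Assumptions~\ref{as:comm}--\ref{as:step}, for every $x\in\R^d$,
\[
  \biggl|\Bigl(\frac1K\sum_{k<K}\norm{\xb[k]-x}^2\Bigr)^{1/2}-\Bigl(\frac1K\sum_{k<K}\norm{u[k]-x}^2\Bigr)^{1/2}\biggr|\le\RK^{1/2}.
\]
In particular, the left side of~\eqref{eq:claim} is $O(K^{-\theta}+K^{\theta-1})$ if and only if $\frac1K\sum_{k<K}\norm{u[k]-\xK}^2$ is.
\end{corollary}

Call the update rates \emph{steady} if there are $\rho_i>0$ and $b$ such that $|c_i[k]-\rho_i(k+1)|\le b$ for all $i$ and $k$. Every periodic activation pattern is steady.

\begin{theorem}[The Original Bound for Steady Rates]\label{th:steady}
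If Assumptions~\ref{as:comm}--\ref{as:step} hold and the rates are steady, then~\eqref{eq:claim} holds for all $K\ge1$, with a constant $A$ that may also depend on $b$ and the $\rho_i$.
\end{theorem}

If the factors $w_i$ equalize the totals $\sum_{k<K}a_i[k]$, then $\xK=\xs$. The factors chosen for this purpose in~\cite[Corollaries 4.2 and 5.3]{AR} are at most $\tp$, so Theorem~\ref{th:steady} also recovers those corollaries for steady rates.

The next result concerns the individual agents when the algorithm runs forever; under (C), the parameter $K$ then only fixes the step-size. We measure asynchrony over windows of $m$ indices by
\[
  q_i[k]:=\sum_{s=k}^{k+m-1}a_i[s],\qquad
  \Delta_m[k]:=\sum_{i=1}^n\biggl|\frac{q_i[k]}{\sum_jq_j[k]}-\frac1n\biggr| .
\]

\begin{theorem}[Convergence to a Neighborhood]\label{th:nbhd}
Suppose Assumptions~\ref{as:comm}--\ref{as:step} hold. Let $\beta=\overline wBK^{-\theta}$ under \textup{(C)} and $\beta=0$ under \textup{(D)}. For each agent $i$ and each $m\ge1$ with $m\beta<1/M$,
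\[
  \limsup_{k\to\infty}\norm{z_i[k]-\xb[k]}=O(\beta),\qquad
  \limsup_{k\to\infty}\norm{z_i[k]-\xs}\le\frac G\mu\limsup_{k\to\infty}\Delta_m[k]+O(m\beta).
\]
\end{theorem}

Under (D), the agents thus always reach consensus, and they converge to $\xs$ if they use equal step-sizes at equal rates. Finally, a condition on the schedule cannot be omitted from Theorem~\ref{th:steady}.

\begin{theorem}[Failure for Drifting Rates]\label{th:false}
There are two quadratics on $\R$ and one schedule with $\tp=\tm=2$ such that, under either step-size rule, for every admissible $\theta$, with $w_1=w_2=1$ and $0<B\le\nu/2$, all assumptions of~\cite{AR} hold and
\[
  \liminf_{K\to\infty}\ \min_{x\in\R}\ \frac1K\sum_{k=0}^{K-1}|\xb[k]-x|^2>0 .
\]
Hence~\eqref{eq:claim} fails, and it still fails if $\xK$ is replaced by any other point.
\end{theorem}

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:prelim}

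Let $\phi$ be a convex combination of the $f_i$, and let $0\le\gamma\le1/M$. We use the standard fact that
\begin{equation}\label{eq:contract}
  x\mapsto x-\gamma\nabla\phi(x)\quad\text{is $(1-\mu\gamma)$-Lipschitz.}
\end{equation}
(For $\phi\in C^2$, the Jacobian is symmetric with spectrum in $[0,1-\mu\gamma]$. The general case follows by mollification, which preserves $\mu$ and $M$.) In particular, $\Psi_k$ is $(1-\mu\ab[k])$-Lipschitz, and
\begin{equation}\label{eq:step}
  \norm{x-\gamma\nabla\phi(x)-\xs}\le(1-\mu\gamma)\norm{x-\xs}+\gamma\norm{\nabla\phi(\xs)} .
\end{equation}
Let $\Ball$ be the closed ball about $\xs$ of radius $R:=\max\{G/\mu,\ \max_i\norm{x_i[0]-\xs}\}$. On $\Ball$, every $\nabla f_i$ has norm at most $L:=G+MR$.

\begin{lemma}[Invariant Cone]\label{lem:cone}
The points $z_i[k]$, $\xb[k]$, and $u[k]$ all lie in $\Ball$, and $E[k]\le2nR$.
\end{lemma}

\begin{proof}
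Since $\norm{\nabla\phi(\xs)}\le G\le\mu R$, every gradient step in~\eqref{eq:step} maps $\Ball$ into itself. Also $\mu\norm{\xK-\xs}\le\norm{\nabla F_K(\xs)}\le G$, so $u[0]\in\Ball$ and hence $u[k]\in\Ball$.

Initially every pair $(x_v,y_v)$ lies in the convex cone $\{(x,y):\norm{x-y\xs}\le Ry\}$. The local update at agent $i$ keeps its pair there, because it moves $z_i$ by a gradient step with $\gamma=a_i/y_i\le1/M$. Gossip keeps all pairs there, because it forms nonnegative combinations. Thus $z_i[k]\in\Ball$. Adding the pairs gives $\xb[k]\in\Ball$, and then $\norm{h_v[k]}\le2Ry_v[k]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof-main}

Put $\beta_k:=\overline wBK^{-\theta}$ under (C) and $\beta_k:=\overline wB\,(\tp/(k+1))^\theta$ under (D). This sequence is nonincreasing and $a_i[k]\le\beta_k$. Moreover,
\begin{equation}\label{eq:Lambda}
  \Lambda_K:=\beta_0+\sum_{k<K}\beta_k^2=\begin{cases}O(K^{1-2\theta})&\text{under (C)},\\ O(1)&\text{under (D)}.\end{cases}
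\end{equation}

Let $D[k]:=\norm{\xb[k]-u[k]}$. By column stochasticity, $\xb[k+1]=\xb[k]-\frac1n\sum_ia_i[k]\nabla f_i(z_i[k])$, which is within $M\ab[k]\max_i\norm{z_i[k]-\xb[k]}$ of $\Psi_k(\xb[k])$. So Theorem~\ref{th:pushsum}, Lemma~\ref{lem:cone}, and~\eqref{eq:contract} give the two recursions
\begin{align}
  E[k+T]&\le(1-\nu)E[k]+2nLT\beta_k,\label{eq:E}\\
  D[k+1]&\le(1-\mu\ab[k])D[k]+M\ab[k]E[k]/\nu .\label{eq:D}
\end{align}

Let $S:=\sum_{k<K}\beta_kE[k]$. Bound the terms with $k<T$ by Lemma~\ref{lem:cone}, and the others by~\eqref{eq:E} together with $\beta_{k+T}\le\beta_k$. This yields
\[
  S\le2nRT\beta_0+(1-\nu)S+2nLT\sum_{k<K}\beta_k^2,\qquad\text{so}\qquad S\le2nT(R+L)\Lambda_K/\nu .
\]
Next, multiply~\eqref{eq:D} by $2D[k]\le4R$ and rearrange:
\[
  2\mu\ab[k]D[k]^2\le D[k]^2-D[k+1]^2+\bigl(D[k]-D[k+1]\bigr)^2+4RM\beta_kE[k]/\nu .
\]
Both $\xb$ and $u$ move by at most $L\beta_k$ at index $k$, so the squared difference is at most $4L^2\beta_k^2$. Summing over $k$, we obtain
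\begin{equation}\label{eq:master}
  2\mu\sum_{k<K}\ab[k]D[k]^2\le\norm{\xb[0]-\xK}^2+\Bigl(4L^2+\frac{8nTMR(R+L)}{\nu^2}\Bigr)\Lambda_K .
\end{equation}
Some agent is active at each index, so $\ab[k]\ge B/(nK^\theta)$ for $k<K$ under either rule. Dividing~\eqref{eq:master} by $2\mu BK^{1-\theta}/n$ and using~\eqref{eq:Lambda} gives the theorem. \qed

\subsection{Proof of Theorem~\ref{th:steady}}

Here constants may also depend on $b$ and the $\rho_i$. By Lemma~\ref{lem:cone},
\[
  \norm{\xb[k]-\xK}^2\le D[k]^2+4R\norm{u[k]-\xK}.
\]
It suffices to show that
\begin{equation}\label{eq:goal}
  \sum_{k<K}\ab[k]\norm{u[k]-\xK}=O(\Lambda_K),
\end{equation}
for then~\eqref{eq:master} holds with $\norm{\xb[k]-\xK}$ in place of $D[k]$ and a larger constant, and we conclude as before.

Steadiness implies that
\[
  \sum_{s<k}a_i[s]=\pi_it_k+\sigma_i+\varepsilon_i[k],\qquad \varepsilon_i[k]=O(\beta_k),
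\]
for an increasing sequence $t_k$ common to all agents. Under (C), take $\pi_i=w_i\rho_i$, $t_k=BK^{-\theta}k$, and $\sigma_i=0$. Under (D), take $\pi_i=w_i\rho_i^{1-\theta}$, $t_k=Bk^{1-\theta}/(1-\theta)$, and $\sigma_i=w_iB\zeta(\theta)$, and apply the expansion $\sum_{j=1}^cj^{-\theta}=c^{1-\theta}/(1-\theta)+\zeta(\theta)+O((c+1)^{-\theta})$ with $c=\sum_{s<k}\delta_i[s]=\rho_ik+O(1)$.

Put $g:=\frac1n\sum_i\pi_i\nabla f_i(\xK)$ and $e[k]:=\frac1n\sum_i\varepsilon_i[k]\nabla f_i(\xK)=O(\beta_k)$. Then
\begin{equation}\label{eq:split}
  \frac1n\sum_ia_i[k]\nabla f_i(\xK)=(t_{k+1}-t_k)g+e[k+1]-e[k].
\end{equation}
The left side sums to zero over $k<K$, by the definition of $\xK$. Hence $(t_K-t_0)\norm g=O(\beta_0)$.

By~\eqref{eq:split}, the sequence $\tilde u[k]:=\xK-e[k]$ nearly solves~\eqref{eq:u}:
\[
  \norm{\tilde u[k+1]-\Psi_k(\tilde u[k])}\le(t_{k+1}-t_k)\norm g+M\ab[k]\norm{e[k]} .
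\]
So $V[k]:=\norm{u[k]-\tilde u[k]}$ satisfies $V[k+1]\le(1-\mu\ab[k])V[k]+(t_{k+1}-t_k)\norm g+O(\beta_k^2)$, with $V[0]=O(\beta_0)$. Summation gives $\sum_{k<K}\ab[k]V[k]=O(\Lambda_K)$. Since $\norm{u[k]-\xK}\le V[k]+O(\beta_k)$, this proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{th:nbhd}}

Suppose that $\xi_{k+1}\le(1-\gamma_k)\xi_k+\gamma_k\lambda_k$ for large $k$, with $\gamma_k\in[0,1]$ and $\sum_k\gamma_k=\infty$. Then $\limsup\xi_k\le\limsup\lambda_k$, because for any $\lambda>\limsup\lambda_k$ the positive part of $\xi_k-\lambda$ eventually shrinks by the factor $1-\gamma_k$ at each step.

The recursions~\eqref{eq:E} and~\eqref{eq:D} hold for all $k$, with $\beta_k\to\beta$ and $\sum_k\ab[k]=\infty$. Apply the preceding fact to~\eqref{eq:E} along each residue class modulo $T$, and then to~\eqref{eq:D}. We find that $\limsup E[k]$ and $\limsup D[k]$ are $O(\beta)$. This proves the first assertion and reduces the second to a bound on $u[k]-\xs$.

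Let $\overline q[k]:=\frac1n\sum_iq_i[k]\le m\beta_k$, and let $\phi_k$ be the convex combination of the $f_i$ with weights proportional to $q_i[k]$. During the window, $u$ moves by at most $L\overline q[k]$. Therefore $u[k+m]$ is within $ML\overline q[k]^2$ of $u[k]-\overline q[k]\nabla\phi_k(u[k])$. Since $\sum_i\nabla f_i(\xs)=0$, we have $\norm{\nabla\phi_k(\xs)}\le G\Delta_m[k]$. For large $k$ we have $\overline q[k]\le1/M$, and~\eqref{eq:step} gives
\[
  \norm{u[k+m]-\xs}\le(1-\mu\overline q[k])\norm{u[k]-\xs}+\overline q[k]\bigl(G\Delta_m[k]+MLm\beta_k\bigr).
\]
The same fact, applied along each residue class modulo $m$, completes the proof. \qed

\section{Counterexamples}\label{sec:counter}

\subsection{Proof of Theorem~\ref{th:false}}

Take two agents that send to each other, with
\[
  f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad x_1[0]=x_2[0]=0 .
\]
Both agents are active at every even index. At the odd indices of the block $I_\ell:=[2^\ell,2^{\ell+1})$, only agent $1$ is active if $\ell$ is even, and only agent $2$ if $\ell$ is odd. Each message is processed at the receiver's next activation. Thus $\tp=\tm=2$ and $\mu=M=1$, and $B\le\nu/2$ ensures the step-size restriction of~\cite{AR}. Here $\Ball=[-1,1]$, and
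\begin{equation}\label{eq:ex}
  u[k+1]=u[k]-\ab[k]u[k]+\tfrac12\bigl(a_1[k]-a_2[k]\bigr).
\end{equation}
We show that $u$ has positive mean on one block and negative mean on the next.

Consider a pair of indices $\{k,k+1\}$ with $k\ge2$ even. Under (D), the faster agent uses a total step-size of at least $2B(k+2)^{-\theta}$ on this pair, and the slower agent at most $B(k/2+1)^{-\theta}$. The ratio is at least $2^{1-\theta}$, and under (C) it equals $2$. Let
\[
  \omega:=\frac{2^{1-\theta}-1}{2^{1-\theta}+1}>0,\qquad W_\ell:=\sum_{k\in I_\ell}\ab[k],\qquad
  u_\ell:=\frac1{W_\ell}\sum_{k\in I_\ell}\ab[k]u[k].
\]
Summing~\eqref{eq:ex} over $I_\ell$ and using $|u[k]|\le1$, we obtain $(-1)^\ell u_\ell\ge\omega-2/W_\ell$ for $\ell\ge1$.

Given $K\ge8$, consider the last two blocks contained in $[0,K)$. Each has more than $K/8$ elements, all exceeding $K/8$. On these blocks $K/16\le c_i[k]\le K$, and so
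\[
  \tfrac12BK^{-\theta}\le\ab[k]\le16BK^{-\theta},\qquad W_\ell\ge BK^{1-\theta}/16\to\infty .
\]
For any $x\in\R$, one of the two blocks therefore has $|u_\ell-x|\ge\omega-o(1)$, uniformly in $x$. By Jensen's inequality on that block,
\[
  \frac1K\sum_{k<K}|u[k]-x|^2\ge\frac{K^{\theta-1}}{16B}\,W_\ell\,|u_\ell-x|^2\ge\frac{\omega^2}{256}-o(1).
\]
Since $\RK\to0$, Corollary~\ref{cor:iff} gives the same lower bound for $\xb$. \qed

\begin{remark}
The step that fails in~\cite{AR} is Lemma~3. Its proof selects an index $k'$ and a vector $v_K$ using $\nabla f_i(\xK)$, so both depend on $i$. It then takes $v_K$ outside the sum over $i$.
\end{remark}

\subsection{Distance Between Minimizers}

The bound on $\norm{\xK-\xs}$ in~\cite[Theorem 3]{AR} also needs a change. Let $\Delta:=\sum_i|\overline p_i-1/n|$, and let $\overline S$ be the largest distance from $\xs$ to a minimizer of one of the $f_i$; by the triangle inequality, this equals the quantity $\overline S$ of~\cite{AR}. The bound stated there is $\overline S\sqrt{\kappa\Delta/2}$. For the two quadratics above and $\overline p=(4/5,1/5)$, it equals $\sqrt{3/10}$, which is less than $|\xK-\xs|=3/5$. A valid replacement follows from strong convexity:
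\[
  \norm{\xK-\xs}\le\frac1\mu\Bigl\lVert\sum_i\bigl(\overline p_i-\tfrac1n\bigr)\nabla f_i(\xs)\Bigr\rVert\le\frac G\mu\,\Delta\le\kappa\overline S\Delta .
\]
Equality holds throughout in this example.

\section{Conclusion}\label{sec:conclusion}

Under bounded delays, AGP follows the centralized sequence~\eqref{eq:u} at the rates announced in~\cite{AR}. That sequence stays near the re-weighted minimizer when update rates are steady, and need not do so when they drift.

The proofs use the network only through column stochasticity, the bound $y_i[k]\ge\nu$, and one row bounded below by $\nu$ in each product of $T$ consecutive matrices. They therefore apply to any time-varying topology with these properties. The constants are polynomial in $1/\nu$, which is exponentially large in $T$, and we have not tried to improve this dependence.

\end{document}
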